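# With Bounded Noise, Type-II Errors of Independence Tests Cause Polynomially Small Errors in Estimated Causal Effects: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The LCD algorithm predicts a causal effect after accepting a single conditional independence. Cornia and Mooij showed that in Gaussian models this prediction can be arbitrarily wrong. A lower bound $\delta^2$ on the noise variance of the cause makes the error finite, but the error does not shrink with the dependence that the test overlooked. We ask how fast it shrinks when the residual of the cause is confined to an interval of length $L$. Under arbitrary additive hidden confounding, an overlooked conditional mutual information $\varepsilon^2$ gives a worst-case error of exact order $\varepsilon^{1/K}$, where

$$K=1+\left\lfloor \frac{L^2}{16\,\delta^2}\right\rfloor .$$

The same integer is the number of conditional moments that a test must check, and the optimal honest confidence intervals have length of order $n^{-1/(2K)}$ when the independence holds. If the confounders are independent and act linearly, all three statements hold with $\min(K,2)$ in place of $K$. No form of faithfulness is assumed.

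## Introduction

Suppose that $X_1$ is not caused by $X_2$ or $X_3$, that $X_2$ is dependent on both other variables, and that $X_1\perp\!\!\!\perp X_3\mid X_2$. The LCD algorithm [1] then reports the regression of $X_3$ on $X_2$ as a causal effect. Cornia and Mooij [2] studied what happens when the independence is accepted by mistake. In their linear-Gaussian model, a hidden confounder can offset a direct effect of $X_1$ on $X_3$. The resulting error has a term that depends on the noise variance of $X_2$ and that no sample size can control [2, Remark 2.3].

This is an instance of the failure of uniform consistency [3]. Known remedies include strong faithfulness [4], priors on the parameters [5] and bounds on the direct effect [6]. Non-Gaussianity is another. When the confounders are independent and act linearly, the Darmois–Skitovich theorem [7] rules out exact cancellation. Tests of adjustment sets and instruments based on non-Gaussianity [8, 9, 10, 11] are the closest precedents for our work. For nonlinear confounding, Tramontano *et al.* [12] obtain generic identifiability results. We know of no result that gives the worst-case order of the error under *approximate* cancellation, which is what a type II error requires.

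In this work, we determine that order when the residual of $X_2$ is bounded. The exponent is a step function of the noise variance, and it tends to zero at the singularity found in [2]. It is governed by how many times the moment generating function of the confounder can vanish at the zeros of the moment generating function of the noise.

Several ingredients are borrowed. The fact that a sum inherits the zeros of an independent summand is classical [13]. The reflection argument in Lemma 2.1 is due to Michelen and Sahasrabudhe [14] and Eremenko and Fryntov [15]. Lemma 2.2 is a version of Obrechkoff's inequality [16]. Our lower bound matches moments, as is done for finite mixtures [17].

Section 1 defines the model and reduces the conditional dependence to a dependence between two residuals. Section 2 proves matching upper and lower bounds and derives their consequences for tests and confidence intervals. Section 3 concludes.

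## 1 Problem setting

### 1.1 LCD with bounded noise

Fix $L,\delta,\kappa>0$ with $\delta\le L/2$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $L,\delta,\kappa$.

**Definition 1.1.** (Model classes) The class $\mathcal C_{\rm gen}$ consists of the structural equation models

$$X_2=\alpha_{12}X_1+U_2+E_2,\qquad X_3=\alpha_{13}X_1+\alpha_{23}X_2+U_3 \tag{1}$$

with the following properties:

- $X_1$, $E_2$ and the pair $(U_2,U_3)$ are mutually independent, and $X_1\sim\mathcal N(0,1)$;
- the residual $S=U_2+E_2$ takes values in an interval of length $L$;
- $\operatorname{Var}(E_2)\ge\delta^2$;
- $|\alpha_{12}|\ge\kappa$ and $\operatorname{Var}(X_3)\le1$.

The subclass $\mathcal C_{\rm lin}$ requires in addition that $U_2$ and $U_3$ are linear combinations of finitely many independent variables.

Only $X_1,X_2,X_3$ are observed, and $\Sigma$ denotes their covariance matrix. In $\mathcal C_{\rm gen}$ the dependence between $U_2$ and $U_3$ is unrestricted. The graph of [2] corresponds to $U_2=\alpha_{42}X_4$ and $U_3=\alpha_{43}X_4+E_3$. Put

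$$K_{\rm gen}=1+\left\lfloor \frac{L^2}{16\delta^2}\right\rfloor,\qquad K_{\rm lin}=\min(K_{\rm gen},2).$$

Throughout, $(\mathcal C,K)$ stands for either $(\mathcal C_{\rm gen},K_{\rm gen})$ or $(\mathcal C_{\rm lin},K_{\rm lin})$.

### 1.2 The instrumental variable residual

The causal effect of $X_2$ on $X_3$ is $\alpha_{23}$. Write $\theta=\Sigma_{13}/\Sigma_{12}$. As in [2], the errors of the LCD estimate and of the instrumental variable estimate are

$$g=\frac{\Sigma_{23}}{\Sigma_{22}}-\alpha_{23},\qquad h=\theta-\alpha_{23}.$$

**Lemma 1.1.** *Let $R=X_3-\theta X_2$ and $\sigma=1+L/(2\kappa)$. Then*

$$R=(U_3-hU_2)-hE_2,\qquad g=h+\frac{\operatorname{Cov}(S,R)}{\Sigma_{22}}. \tag{2}$$

*Moreover, $(S,R)$ is independent of $X_1$, $\operatorname{Var}(R)\le\sigma^2$ and $|h|\le\sigma/\delta$.*

*Proof.* From (1) we get $h=\alpha_{13}/\alpha_{12}$, which gives (2) and the independence. Since $X_3=\theta\alpha_{12}X_1+(\theta S+R)$, we have $|\theta|\le1/\kappa$ and $\operatorname{Var}(\theta S+R)\le1$. Together with $\operatorname{Var}(S)\le L^2/4$, this bounds $\operatorname{Var}(R)$. Finally, (2) gives $\operatorname{Var}(R)\ge h^2\delta^2$. □

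### 1.3 The size of a type II error

We measure the overlooked dependence by the conditional mutual information $I(X_1;X_3\mid X_2)$. For Gaussian variables and weak dependence, its square root is approximately proportional to the absolute partial correlation used in [2].

**Lemma 1.2.** *Every model in $\mathcal C_{\rm gen}$ satisfies $c\,I(S;R)\le I(X_1;X_3\mid X_2)\le I(S;R)$.*

*Proof.* Given $X_2$, the variables $X_1,X_3$ are invertible affine functions of $S,R$ respectively. The middle term is therefore $I(S;R\mid X_2)$. By Lemma 1.1, $R\perp\!\!\!\perp X_2\mid S$, so the chain rule gives the upper bound. The same independence gives

$$I(S;R\mid X_2)=\iint q(x-s)\,\mathrm{KL}\big(P_{R|S=s}\,\|\,P_{R|X_2=x}\big)\,P_S(ds)\,dx,$$

where $q$ is the density of $\alpha_{12}X_1$. After a translation, $|S|\le L/2$, so that $q(x-s)\ge q(|x|+L/2)$. For every distribution $Q$ we have $\int \mathrm{KL}(P_{R|S=s}\|Q)\,P_S(ds)\ge I(S;R)$. The lower bound follows with $c=\mathbb P(\kappa|X_1|>L/2)$. □

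We also need a weaker measure that can be estimated at the parametric rate. It is a weighted distance between characteristic functions, as in [18]. Write $M_Y(z)=\mathbb Ee^{zY}$. For $z\in\mathbb C$ and $t\in\mathbb R$, define

$$\Phi(z,t)=\mathbb Ee^{zS+itR},\qquad \Gamma(z,t)=\Phi(z,t)-M_S(z)\,\mathbb Ee^{itR},$$

$$\Delta^2=\int_0^1\!\!\int_{\mathbb R}\frac{|\Gamma(i\omega,t)|^2}{(1+\omega^2)^2}\,d\omega\,dt .$$

Translations of $S$ and $R$ do not change $\Delta$.

**Lemma 1.3.** *We have $\Delta+|\operatorname{Cov}(S,R)|\le C\sqrt{I(S;R)}$. If $S\in[0,L]$ and $Z\subset\mathbb C$ is compact, then*

$$\int_0^1\max_{z\in Z}|\Gamma(z,t)|\,dt\le C_Z\,\Delta, \tag{3}$$

*where $C_Z$ depends only on $Z$ and $L$.*

*Proof.* Pinsker's inequality gives $|\Gamma(i\omega,t)|\le\sqrt{2I(S;R)}$, which bounds $\Delta$. Next, center $S$ and $R$. Let $p$ and $p_0$ be densities, with respect to a common measure, of their joint law and of the product of their marginals. By Cauchy–Schwarz,

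$$\operatorname{Cov}(S,R)^2\le\int s^2r^2(\sqrt p+\sqrt{p_0})^2\int(\sqrt p-\sqrt{p_0})^2\le4L^2\sigma^2I(S;R).$$

For (3), take a smooth compactly supported function $\chi$ equal to one on $[0,L]$, and write $\chi(s)e^{zs}=\int\psi_z(\omega)e^{i\omega s}d\omega$. Then $\Gamma(z,t)=\int\psi_z(\omega)\Gamma(i\omega,t)\,d\omega$. The integral $\int|\psi_z(\omega)|^2(1+\omega^2)^2d\omega$ is bounded for $z\in Z$, so Cauchy–Schwarz gives (3). □

## 2 Bounding the causal effect error by the conditional dependence

### 2.1 Zeros shared by the noise and the confounder

Our first lemma says that a large variance forces a zero close to the real axis. The second says that zeros close to the real axis have small multiplicity. Symmetric binomial distributions attain equality in both.

**Lemma 2.1.** *If $Y\in[0,a]$ and $M_Y$ has no zero in the strip $|\operatorname{Im}z|<\tau$, then $\operatorname{Var}(Y)\le\pi a/(4\tau)$.*

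*Proof.* Write $M=M_Y$ and $u=\log|M|$. Fix $0<y_0<\tau$ and consider

$$Q(z)=\frac{M(z-2iy_0)}{M(z)},\qquad 0\le\operatorname{Im}z\le y_0 .$$

On the lower boundary $|Q|\le1$, because $|M(x+iy)|\le M(x)$. On the upper boundary $|Q|=1$, by conjugation.

For real $x$, the function $a(|x|+\tau)-u$ is nonnegative and harmonic on the disc $|z-x|<\tau$. Its value at the center is at most $a(2|x|+\tau)$. Harnack's inequality therefore bounds $-u(z)$, and hence $\log|Q(z)|$, above by a multiple of $1+|z|$ for $0\le\operatorname{Im}z\le y_0$. By the Phragmén–Lindelöf principle, $|Q|\le1$ there.

Thus $u(x+i(2y_0-y))\le u(x+iy)$ for $0\le y\le y_0$. Letting $y\uparrow y_0$ gives

$$\operatorname{Im}\frac{M'}{M}(x+iy_0)=-\partial_yu(x+iy_0)\ge0 .$$

Consequently the function $G(w)=(M'/M)\big(\tfrac{\tau}{\pi}\log w\big)$, which is holomorphic on $\mathbb C\setminus(-\infty,0]$, has nonnegative imaginary part in the upper half-plane. On $(0,\infty)$ it is the mean of an exponential tilt of $Y$, so it is nondecreasing with values in $[0,a]$. Any function with these properties has a representation [19, Theorem 6.2]

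$$G(w)=c_0+c_1w+\int_{(0,\infty)}\frac{w}{w+s}\,\xi(ds),$$

with $c_0,c_1\ge0$ and a positive measure $\xi$. Letting $w\to\infty$ shows that $c_1=0$ and that $\xi$ has mass at most $a$. Hence

$$\frac\tau\pi\operatorname{Var}(Y)=G'(1)=\int\frac{s}{(1+s)^2}\,\xi(ds)\le\frac a4.\qquad\square$$

**Lemma 2.2.** *If $Y\in[0,b]$ and $M_Y$ has a zero of order $k\ge1$ at $x+iy$, where $y>0$, then $k\pi\le by$.*

*Proof.* For every real polynomial $P$ of degree less than $k$ and every real $\phi$, the hypothesis gives

$$\mathbb E\big[P(Y)e^{xY}\sin(yY+\phi)\big]=0 .$$

Suppose that $by<k\pi$. Choose $\phi\in(0,k\pi-by)$ so that none of the points $s_j=(j\pi-\phi)/y$, $1\le j<k$, is an atom of $Y$. For $P(s)=\prod_{j<k}(s_j-s)$, the integrand is positive almost surely. This is a contradiction. □

**Proposition 2.1.** *Let $E\in[0,a]$ and $U\in[0,b]$, with $a+b\le L$ and $\operatorname{Var}(E)\ge\delta^2$. Then $M_E$ has a zero $\zeta$ at which the order of vanishing $k\ge0$ of $M_U$ satisfies $k+1\le K_{\rm gen}$.*

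*Proof.* We have $ab/(4\delta^2)\le L^2/(16\delta^2)<K_{\rm gen}$. Choose $\tau>\pi a/(4\delta^2)$ with $b\tau<\pi K_{\rm gen}$. By Lemma 2.1, $M_E$ has a zero $\zeta$ with $|\operatorname{Im}\zeta|<\tau$. This zero is not real, and by conjugation we may take $\operatorname{Im}\zeta>0$. Lemma 2.2 gives $k\pi\le b\tau<\pi K_{\rm gen}$. □

### 2.2 The upper bound

By (2), each zero $\zeta$ of $M_{E_2}$ produces a zero of $\Phi(\cdot,t)$ at $\zeta+iht$. If $S$ and $R$ were independent, the zeros would not move with $t$. The next proof shows that $k$ zeros contributed by the confounder can conceal this movement only up to order $k$.

**Proposition 2.2.** *Every model in $\mathcal C$ satisfies $|h|^K\le C\Delta$.*

*Proof.* Otherwise there is a sequence of models with $h_n\ne0$ and $\Delta_n/|h_n|^K\to0$. In this proof, constants may depend on the sequence but not on $n$. We write $E_n,U_n$ for the variables $E_2,U_2$ of the $n$-th model.

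The essential ranges of independent summands add in length. After translations we may therefore assume that $E_n\in[0,a_n]$, $U_n\in[0,b_n]$, $a_n+b_n\le L$ and $\mathbb ER_n=0$. Pass to a subsequence along which $a_n,b_n$ converge and $E_n,U_n$ converge in distribution, to $E,U$ say. Variances converge, and moment generating functions converge locally uniformly. In particular $M_{S_n}\to M:=M_EM_U$.

Take $\zeta$ and $k$ from Proposition 2.1, and let $\mu\ge1$ be the order of $M_E$ at $\zeta$. Then $M$ has order exactly $\mu+k$ at $\zeta$. By Hurwitz's theorem, $M_{E_n}$ has zeros $\zeta_{n,1},\dots,\zeta_{n,\mu}\to\zeta$, listed with multiplicity. Put

$$\gamma_n(t)=\max_{|z-\zeta|\le2}|\Gamma_n(z,t)|,$$

so that $\int_0^1\gamma_n\le C\Delta_n$ by (3). From now on $n$ is large.

*General confounding.* For an entire function $f$, define

$$\Lambda_nf=\frac1{2\pi i}\oint_{|z-\zeta|=1}\frac{f(z)\,dz}{\prod_{j=1}^{\mu}(z-\zeta_{n,j})},\qquad F_n(v)=\Lambda_n\big[M_{S_n}(\cdot+v)\big].$$

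Then $F_n(v)\to M^{(\mu-1)}(\zeta+v)/(\mu-1)!$ locally uniformly. The derivative of order $k+1$ of this limit at $v=0$ is a number $A\ne0$. Hence there is $\rho\in(0,1]$ such that

$$|F_n^{(k+1)}(v)-A|\le|A|/2\qquad\text{for }|v|\le\rho. \tag{4}$$

By (2) and independence, $\Phi_n(z+ih_nt,t)$ equals $M_{E_n}(z)$ times an entire function of $z$. It is therefore annihilated by $\Lambda_n$, which means that

$$F_n(ih_nt)\,\mathbb Ee^{itR_n}=-\Lambda_n\big[\Gamma_n(\cdot+ih_nt,t)\big].$$

Let $t_1=\min(1,\rho\delta)/\sigma$. For $0\le t\le t_1$ we have $|h_nt|\le\rho$ and $|\mathbb Ee^{itR_n}|\ge1-\sigma^2t^2/2\ge1/2$. Thus

$$|F_n(ih_nt)|\le C\gamma_n(t)\qquad\text{for }0\le t\le t_1. \tag{5}$$

Put $t_0=t_1/(k+2)$. For $t\in[0,t_0]$, the forward difference of order $k+1$ and step $t_0$ of the function $t\mapsto F_n(ih_nt)$ equals

$$(ih_n)^{k+1}\int_{[0,t_0]^{k+1}}F_n^{(k+1)}\big(ih_n(t+s_1+\dots+s_{k+1})\big)\,ds .$$

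By (4), its modulus is at least $|h_nt_0|^{k+1}|A|/2$. By (5), it is at most $C\sum_{j=0}^{k+1}\gamma_n(t+jt_0)$. Integration over $t\in[0,t_0]$ gives $|h_n|^{k+1}\le C\Delta_n$.

Since $h_n$ is bounded and $k+1\le K_{\rm gen}$, this is a contradiction whenever $K=K_{\rm gen}$.

*Linear confounding.* It remains to treat $\mathcal C_{\rm lin}$ with $K=2$. Here we can write $S_n=\sum_jY_j$ and $R_n=\sum_jd_jY_j+W$, where $W$ and the bounded variables $Y_j$ are independent, the $d_j$ are real, $Y_0=E_n$ and $d_0=-h_n$. Hence

$$\Phi_n(z,t)=\mathbb Ee^{itW}\prod_jM_{Y_j}(z+id_jt).$$

Choose a circle $O$ centered at $\zeta$, of radius at most one, on which $M\ne0$. On $O$ we have $|\Phi_n(z,t)-M_{S_n}(z)|\le C|t|$. So there is $t_1\in(0,1]$ such that $|\Phi_n|\ge c$ on $O\times[0,t_1]$.

For these $t$, the zeros of $\Phi_n(\cdot,t)$ move along lines and never meet $O$. List those inside $O$ as $z_l-id_{j(l)}t$. Their second power sum is

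$$p_n(t)=\frac1{2\pi i}\oint_Oz^2\,\frac{\partial_z\Phi_n}{\Phi_n}\,dz=\sum_l\big(z_l-id_{j(l)}t\big)^2 .$$

The coefficient of $t^2$ has modulus $\sum_ld_{j(l)}^2\ge h_n^2$, because $\zeta_{n,1}$ is one of the $z_l$. On the other hand,

$$\frac{\partial_z\Phi_n}{\Phi_n}-\frac{M_{S_n}'}{M_{S_n}}=\frac{M_{S_n}\partial_z\Gamma_n-M_{S_n}'\Gamma_n}{M_{S_n}\Phi_n}.$$

Using Cauchy's estimate for $\partial_z\Gamma_n$, we obtain

$$|p_n(t)-p_n(0)|\le C\gamma_n(t)\qquad\text{for }0\le t\le t_1. \tag{6}$$

All norms on polynomials of degree at most two are equivalent. Integrating (6) therefore gives $h_n^2\le C\Delta_n$, again a contradiction. □

### 2.3 Models that attain the bound

**Proposition 2.3.** *There is a family of models in $\mathcal C$, indexed by $\lambda\in[0,\lambda_0]$ with $\lambda_0>0$, in which $\alpha_{12}$ and $\theta\neq0$ are constant and the following hold.*

1. *At $\lambda=0$ we have $\alpha_{13}=0$ and $U_2\perp\!\!\!\perp U_3$.*
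2. *Both $|g|$ and $|h|$ are at least $c\lambda$.*
3. *The laws $P_\lambda$ of $(S,R)$ satisfy $|dP_\lambda/dP_0-1|\le C\lambda^K$.*
4. *$R$ has all moments, and $\mathbb E(R^j\mid S)$ is constant for $j<K$.*

*Proof.* Put $k=K-1$, $\mu=\max(k,1)$ and $\ell=L/(\mu+k)$. Let $f(y)=1/(\pi\cosh y)$, and let $D$ be the difference operator $Df(y)=f(y-\lambda)-f(y)$. Each ratio $f^{(j)}/f$ is a polynomial in $\tanh$, and $f(y-v)\le e^{|v|}f(y)$. It follows that

$$|D^jf|\le C_j\lambda^jf\quad(0\le\lambda\le1),\qquad\int y^rD^jf(y)\,dy=0\quad(0\le r<j). \tag{7}$$

*General confounding.* Define functions $q_0,\dots,q_k$ by the following identity of polynomials in $w$:

$$\sum_{s=0}^kq_sw^s=2^{-k}\sum_{j=0}^k\binom{-\mu}{j}(1+w)^{k-j}w^jD^jf .$$

By (7), $q_s$ is positive for small $\lambda$ and has integral $2^{-k}\binom ks$. So $q_s(y)$ is the joint density of a pair $(N,W)$ with $N\sim\mathrm{Bin}(k,\frac12)$. Let $B\sim\mathrm{Bin}(\mu,\frac12)$ be independent of this pair, and let $p_s(y)$ be the joint density of $(N+B,\,W+\lambda B)$.

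Each Bernoulli summand of $B$ multiplies the generating polynomial by $(1+w+wD)/2$. For suitable numbers $e_j$ we have

$$(1+x)^\mu\sum_{j=0}^k\binom{-\mu}{j}x^j=1+\sum_{j=k+1}^{k+\mu}e_jx^j .$$

Substituting $x=wD/(1+w)$ and clearing denominators gives

$$2^{\mu+k}\sum_sp_sw^s=(1+w)^{\mu+k}f+\sum_{j=k+1}^{k+\mu}e_j(1+w)^{\mu+k-j}w^jD^jf .$$

By (7),

$$p_s=2^{-\mu-k}\binom{\mu+k}{s}f\cdot\big(1+O(\lambda^{K})\big) \tag{8}$$

uniformly in $y$. Also, the conditional moments of $W+\lambda B$ given $N+B$ agree with those of $f$ up to order $k$.

*Linear confounding.* If $K=1$, use the construction above, in which $N=0$. If $K=2$, take independent fair Bernoulli variables $N,B$, an independent $W_0$ with density $f$, and $W=W_0-\lambda N$. Then

$$p_0=p_2=f/4,\qquad p_1=\big(f(\cdot-\lambda)+f(\cdot+\lambda)\big)/4 .$$

So (8) and the statement about moments hold again.

*The structural equations.* In both cases set

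$$U_2=\ell N,\quad E_2=\ell B,\quad X_2=\kappa X_1+U_2+E_2,\quad X_3=\nu\,(X_2+W+\lambda B),$$

where the constant $\nu>0$ is small enough that $\operatorname{Var}(X_3)\le1$ for all $\lambda\le\lambda_0$. This has the form (1), with

$$\alpha_{23}=\nu(1+\lambda/\ell),\qquad\alpha_{13}=-\nu\kappa\lambda/\ell,\qquad U_3=\nu(W-\lambda N).$$

We have $S\in[0,L]$. The variance of $E_2$ is $L^2/(16k)$ if $k\ge1$ and $L^2/4$ if $k=0$, so it is at least $\delta^2$. The model therefore lies in $\mathcal C$.

Furthermore, $\theta=\nu$, $h=-\nu\lambda/\ell$ and $R=\nu(W+\lambda B)$. Claims 1, 3 and 4 follow. If $k\ge1$, then $\operatorname{Cov}(S,R)=0$ and $g=h$. If $k=0$, then $\operatorname{Cov}(S,R)=-h\operatorname{Var}(S)$ and $g=h\kappa^2/(\kappa^2+L^2/4)$. This proves claim 2. □

### 2.4 The worst-case error

We can now state our main result.

**Theorem 2.1.** *For $0<\varepsilon\le1$,*

$$c\,\varepsilon^{1/K}\le\sup\big\{|g|:\ \text{models in }\mathcal C\text{ with }I(X_1;X_3\mid X_2)\le\varepsilon^2\big\}\le C\,\varepsilon^{1/K}.$$

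*The same holds for $h$. In particular, $X_1\perp\!\!\!\perp X_3\mid X_2$ implies $g=h=0$.*

*Proof.* Lemmas 1.2 and 1.3 give $\Delta+|\operatorname{Cov}(S,R)|\le C\varepsilon$. The upper bounds follow from Proposition 2.2, equation (2) and $\Sigma_{22}\ge\kappa^2$.

In Proposition 2.3, $P_0$ is a product measure. Hence

$$I(X_1;X_3\mid X_2)\le I(S;R)\le\mathrm{KL}(P_\lambda\|P_0)\le\chi^2(P_\lambda\|P_0)\le C\lambda^{2K}. \tag{9}$$

Taking $\lambda=c\,\varepsilon^{1/K}$ gives the lower bounds. □

In practice one often tests only whether the first few conditional moments of $X_3$ depend on $X_1$. We say that a model *passes the test of order $r$* if $\mathbb E|X_3|^r<\infty$ and

$$\mathbb E(X_3^j\mid X_1,X_2)=\mathbb E(X_3^j\mid X_2)\qquad\text{for }1\le j\le r .$$

**Corollary 2.1.** *Every model in $\mathcal C$ that passes the test of order $K$ has $g=0$. Some model in $\mathcal C$ with $g\ne0$ passes the test of order $K-1$.*

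*Proof.* Since $X_3=\theta X_2+R$, the displayed equations are equivalent to $\mathbb E(R^j\mid S)=\mathbb E(R^j\mid X_2)$ for $j\le r$. The law of $(S,X_2)$ has the same null sets as the product of $P_S$ and Lebesgue measure. So these equations hold exactly when each $\mathbb E(R^j\mid S)$ is constant. The second claim now follows from Proposition 2.3.

Suppose that the test of order $K$ is passed. We may then subtract from $e^{itR}$ its Taylor polynomial of degree $K$ without changing $\Gamma$. By dominated convergence, $\Gamma(z,t)=o(t^K)$ as $t\to0$, locally uniformly in $z$.

Inequalities (4)–(6) were derived without using $\Delta_n/|h_n|^K\to0$, so they apply to a constant sequence of models. If $K=K_{\rm gen}$, then (5) gives $F(iht)=o(t^K)$, while $F^{(k+1)}(0)\ne0$ and $k+1\le K$. This forces $h=0$. In the remaining linear case, (6) gives $p(t)-p(0)=o(t^2)$, which also forces $h=0$. Finally $\operatorname{Cov}(S,R)=0$, so $g=0$. □

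Now suppose that we observe $n$ independent copies of $(X_1,X_2,X_3)$. Fix $\eta\in(0,1/3)$, on which constants may also depend. An interval $J_n$ computed from the sample is *honest* if $\mathbb P(\alpha_{23}\in J_n)\ge1-\eta$ for every model in $\mathcal C$. It may be the whole real line, so this covers procedures that abstain when a test rejects.

**Corollary 2.2.** *For all sufficiently large $n$:*

1. *There is an honest interval whose length is at most $Cn^{-1/(2K)}$ with probability at least $1-\eta$, in every model of $\mathcal C$ with $X_1\perp\!\!\!\perp X_3\mid X_2$.*
2. *There is a fixed unconfounded chain $X_1\to X_2\to X_3$ in $\mathcal C$ under which every honest interval has length at least $cn^{-1/(2K)}$ with probability at least $1-3\eta$.*

*Proof.* Let $\hat\alpha=\hat\Sigma_{12}/\hat\Sigma_{11}$ and $\hat\theta=\hat\Sigma_{13}/\hat\Sigma_{12}$, where $\hat\Sigma$ is the sample covariance matrix. Let $\hat\Delta$ be the value of $\Delta$ for the empirical law of $\hat S=X_2-\hat\alpha X_1$ and $\hat R=X_3-\hat\theta X_2$. These statistics are translation invariant, so we may assume that all variables are centered. The $O_P$ terms below are uniform over $\mathcal C$.

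By Lemma 1.1 and Chebyshev's inequality, the sample covariances of $X_1$ with $S$ and with $R$ are $O_P(n^{-1/2})$. Hence so are $\hat\alpha-\alpha_{12}$ and $\alpha_{12}(\hat\theta-\theta)$. Since $\mathbb E|X_2|\le C|\alpha_{12}|$, the sample mean of $|\hat S-S|+|\hat R-R|$ is $O_P(n^{-1/2})$.

For $t\in[0,1]$, replacing $(S,R)$ by $(\hat S,\hat R)$ changes the empirical $\Gamma(i\omega,t)$ by at most $2(1+|\omega|)$ times this sample mean. The empirical $\Gamma(i\omega,t)$ computed from $(S,R)$ has root mean square error at most $3n^{-1/2}$. The function $(1+|\omega|)^2/(1+\omega^2)^2$ is integrable, so $\hat\Delta-\Delta=O_P(n^{-1/2})$.

By Proposition 2.2, the interval with endpoints

$$\hat\theta\pm C\big(\hat\Delta+n^{-1/2}\big)^{1/K}$$

is honest for large enough $C$. Under the conditional independence $\Delta=0$, which proves the first claim.

For the second claim, take $\lambda=cn^{-1/(2K)}$ in Proposition 2.3. In the models with parameters $0$ and $\lambda$, the observations are the same function of $(X_1,S,R)$. By (9) and Pinsker's inequality, the two laws of the sample are within total variation distance $\eta$ if $c$ is small. Under the model with parameter $0$, an honest interval thus contains both causal effects with probability at least $1-3\eta$. These effects differ by $|h|\ge c\lambda$. □

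**Remark 2.1.** (Partial correlations) If $\delta\le L/4$, then $K\ge2$, and the models of Proposition 2.3 have $\rho_{13\cdot2}=0$ for every $\lambda$. The partial correlation therefore remains unable to control the error. By Corollary 2.1, checking conditional means suffices exactly when $\delta>L/4$. Checking conditional means and variances always suffices in $\mathcal C_{\rm lin}$, and it suffices in $\mathcal C_{\rm gen}$ exactly when $\delta>L/\sqrt{32}$.

**Remark 2.2.** (Non-Gaussianity is not enough) Fix $h\ne0$ and let $p(s,r)=f(s)f(r)$, with $f$ as in Proposition 2.3. For small $b>0$, the function $p-b^2(\partial_s-h\partial_r)^2p$ is a probability density. Let $(U_2,W)$ have this density, and let $E_2$ be an independent Laplace variable of scale $b$. Comparing characteristic functions shows that $(U_2+E_2,\,W-hE_2)$ has density $p$.

With $U_3=W+hU_2$ and $\alpha_{13}=h\alpha_{12}$, we get $S\perp\!\!\!\perp R$. Then $X_1\perp\!\!\!\perp X_3\mid X_2$ holds exactly, although $g=h\ne0$. So under general confounding, boundedness cannot be replaced by non-Gaussianity and exponential tails.

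## 3 Conclusions and future work

In the Gaussian model of [2], a lower bound on the noise variance of the cause limits the size of the LCD error. With a bounded residual, the same lower bound makes the error vanish with the overlooked dependence, and it determines the exact rate. For linear confounders there is a single transition at $\delta=L/4$, from order $\varepsilon$ to order $\sqrt\varepsilon$. One confounder, as in the graph of [2], is already as harmful as any number of them. For general confounders there is a transition at every $\delta=L/(4\sqrt k)$, $k=1,2,\dots$

We leave the following questions open:

- **Explicit constants:** The constant in Proposition 2.2 comes from a compactness argument. A numerical value is needed before the interval of Corollary 2.2 can be used on data.
- **Discrete instruments:** Lemma 1.2 uses overlap between the translates of $\alpha_{12}X_1$. When $X_1$ is a genotype this can fail, and the exponent may depend on the spacing of its values.
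- **Several causes:** For a vector $X_2$, isolated zeros become hypersurfaces, and we do not know the analogue of Proposition 2.1.
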